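# The minimal rank of $A+B_1X_1C_1+\cdots+B_kX_kC_k$: a closed formula for three terms, and a dichotomy when ranks are fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal rank of $A+B_1X_1C_1+\cdots+B_kX_kC_k$ has a known closed form for $k\le2$, and Tian raised the case $k\ge3$ in 2000. We prove a closed formula for $k=3$, for arbitrary coefficient matrices over every field other than $\mathbb F_2$. For $k\ge4$ we prove that no finite list of ranks of block matrices determines the minimum, and that computing it is NP-hard. We also classify the problem when some variable matrices have fixed ranks. In characteristic zero it can be solved in randomized polynomial time if there are at most three terms and at most two fixed ranks, and it is NP-hard in all other cases.

## 1 Introduction

Let $\mathbb F$ be a field, and let $A\in\mathbb F^{m\times n}$, $B_i\in\mathbb F^{m\times p_i}$ and $C_i\in\mathbb F^{q_i\times n}$ be given. Many questions about matrix equations, generalized inverses and matrix completion ask how small the rank of
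$$
\phi(X_1,\dots,X_k)=A+B_1X_1C_1+\cdots+B_kX_kC_k \tag{1.1}
$$
can be. Writing $r(\cdot)$ for the rank, we study the following problem.

**Problem 1.1.** Let $0\le f\le k$. Given integers $t_1,\dots,t_f$,
$$
\text{minimize } r[\phi(X_1,\dots,X_k)]\quad\text{s.t.}\quad X_i\in\mathbb F^{p_i\times q_i}\ (i\le k),\quad r(X_i)=t_i\ (i\le f).
$$

For $k=1$ and $f=0$ the answer is the classical formula
$$
\min_X r(A+BXC)=r[A,\,B]+r\begin{bmatrix}A\\ C\end{bmatrix}-r\begin{bmatrix}A&B\\ C&0\end{bmatrix};
$$
see [15]. Tian found formulas of the same kind for $k=f=1$ in [14], and for $k=2$, $f=0$ in [12, Chapter 27]. That chapter also gives the maximal rank for three terms, and leaves the minimal rank for $k\ge3$ as an open problem.

To our knowledge, only special cases with $k\ge 3$ have been treated. They include the question whether the three-term minimum is zero [7, 13], block triangular completions [16], and completions whose given blocks are nonsingular and lie on a cycle [4, 6], [12, Theorem 27.7]. Rank minimization is known to be NP-hard when the number of terms grows with the input [2, 9], but this says nothing about a fixed $k$.

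We prove three results.

- For $k=3$ and $f=0$, the minimum is the largest of seven explicit expressions in ranks of block matrices, provided $\mathbb F\ne\mathbb F_2$ (Theorem 3.1).
- For $k\le3$ and $f\le2$, Problem 1.1 has a randomized polynomial-time algorithm in characteristic zero (Theorem 4.1).
- For every other pair $(k,f)$ and every field, the problem is NP-hard (Theorem 4.4). Moreover, it has no formula in finitely many ranks (Theorem 4.5). This last statement needs no complexity assumption.

Throughout, $\mathscr R(B)$ is the column space of $B$, and empty matrices are allowed. For index sets $I$ and $J$, let $B_I$ be the block row of the $B_i$ with $i\in I$, and let $C_J$ be the block column of the $C_j$ with $j\in J$. Put
$$
\rho(I;J)=r\begin{bmatrix}A&B_I\\ C_J&0\end{bmatrix}.
$$
Sets and their unions are written as strings, as in $\rho(I3;12)$. We shall often use the identity
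$$
\dim\{Ky : Ny=0\}=r\begin{bmatrix}N\\ K\end{bmatrix}-r(N), \tag{1.2}
$$
as well as the next three lemmas.

**Lemma 1.2** ([12, Chapter 27]). *Over any field, the minimal rank of $A+B_1X_1C_1+B_2X_2C_2$ is*
$$
\max_{(i,j)=(1,2),(2,1)}\{\rho(\emptyset;12)-\rho(i;12)+\rho(i;j)-\rho(12;j)+\rho(12;\emptyset)\}.
$$

**Lemma 1.3** (Rado [10]). *Given subspaces $\mathcal S_1,\dots,\mathcal S_d$, there are linearly independent vectors $v_a\in\mathcal S_a$ if and only if $\dim\sum_{a\in I}\mathcal S_a\ge|I|$ for all $I\subseteq\{1,\dots,d\}$.*

**Lemma 1.4.** *Let $|\mathbb F|\ge3$. A nonzero polynomial in several vector variables that is homogeneous of degree at most $3$ in each of them takes a nonzero value over $\mathbb F$.*

**Proof.** Consider first one vector variable $x$. If a monomial $x_a^3$ occurs, evaluate at the $a$th unit vector. Otherwise the degree in each coordinate is less than $|\mathbb F|$, and the claim is standard. For several vector variables, substitute them one at a time, each time keeping some coefficient of the remaining polynomial nonzero. $\square$

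## 2 Optimization of a complement against two chains of subspaces

In this section we solve a problem about subspaces, which will be applied to the graph of $X_3$ in Section 3.

Let $\Omega$ be a finite-dimensional space with a subspace $\mathcal T$ and two chains of subspaces
$$
\mathcal O\subseteq\mathcal U_i\subseteq\mathcal V_i\subseteq\mathcal W_i\subseteq\mathcal E\qquad(i=1,2).
$$
Put $\nu(\mathcal S)=\dim(\mathcal S+\mathcal T)/\mathcal T$. For a subspace $\mathcal L$, write $\ell(\mathcal S)=\dim(\mathcal L\cap\mathcal S)$ and
$$
F_i(\mathcal L)=\nu(\mathcal E)-\ell(\mathcal E)+\ell(\mathcal W_i)-\ell(\mathcal V_i)+\ell(\mathcal U_i)-\ell(\mathcal O).
$$
Let $\mathcal V_0=\mathcal V_1\cap\mathcal V_2$ and $\mathcal V_3=\mathcal V_1+\mathcal V_2$, and define
$$
\begin{aligned}
d&=\nu(\mathcal E)-\nu(\mathcal O), & d_a&=\nu(\mathcal V_a)-\nu(\mathcal O)\quad(0\le a\le3),\\
\alpha_i&=\dim\mathcal V_i/\mathcal U_i, & \alpha_i'&=\dim(\mathcal V_0+\mathcal U_i)/\mathcal U_i,\\
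\beta_i&=\dim\mathcal E/\mathcal W_i, & \beta_i'&=\dim(\mathcal V_3+\mathcal W_i)/\mathcal W_i .
\end{aligned}
$$
Finally, put $z=\min\{d_0,\alpha_1',\alpha_2'\}$.

**Theorem 2.1.** *Let $|\mathbb F|\ge3$, let $s_1,s_2$ be integers, and put $\xi_i=d-\beta_i-s_i$. There is a complement $\mathcal L$ of $\mathcal T$ in $\Omega$ with $F_1(\mathcal L)\le s_1$ and $F_2(\mathcal L)\le s_2$ if and only if, for $(i,j)=(1,2)$ and $(2,1)$,*
$$
s_i\ge0,\qquad \xi_i\le\alpha_i,\qquad \xi_i\le d_i, \tag{2.1}
$$
$$
\xi_1+\xi_2-d_3\le z,\qquad \xi_i-\beta_j'-s_j\le z. \tag{2.2}
$$

**Proof.** (I) *Reduction to $\mathcal O=0$ and $\mathcal E=\Omega$.* In $\mathcal E/\mathcal O$, consider the two induced chains and the subspace $\overline{\mathcal T}=((\mathcal T\cap\mathcal E)+\mathcal O)/\mathcal O$. If $\mathcal O\subseteq\mathcal S\subseteq\mathcal E$, the image of $\mathcal S/\mathcal O$ modulo $\overline{\mathcal T}$ has dimension $\nu(\mathcal S)-\nu(\mathcal O)$. So the numbers in (2.1) and (2.2) are the same for the quotient.

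For a subspace $\mathcal M$ of the quotient, put
$$
f_i(\mathcal M)=\dim(\mathcal M\cap\mathcal W_i/\mathcal O)-\dim(\mathcal M\cap\mathcal V_i/\mathcal O)+\dim(\mathcal M\cap\mathcal U_i/\mathcal O).
$$
On complements of $\overline{\mathcal T}$, this is the function $F_i$ of the quotient. For $\mathcal S'\subseteq\mathcal S$, the difference $\dim(\mathcal M\cap\mathcal S)-\dim(\mathcal M\cap\mathcal S')$ is nondecreasing in $\mathcal M$. Grouping the first two terms of $f_i$ therefore shows that $f_i$ is nondecreasing. Grouping the last two shows that it grows by at most one when a vector is adjoined to $\mathcal M$.

Given a complement $\mathcal L$ of $\mathcal T$, put $\mathcal M=((\mathcal L\cap\mathcal E)+\mathcal O)/\mathcal O$ and $\eta=\nu(\mathcal E)-\ell(\mathcal E)\ge0$. Then $F_i(\mathcal L)=f_i(\mathcal M)+\eta$, and the image of $\mathcal M$ modulo $\overline{\mathcal T}$ has dimension at least $d-\eta$. Take a complement of $\mathcal M\cap\overline{\mathcal T}$ in $\mathcal M$, and extend it by at most $\eta$ vectors to a complement $\overline{\mathcal L}$ of $\overline{\mathcal T}$. Then $f_i(\overline{\mathcal L})\le F_i(\mathcal L)$ for both $i$.

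Conversely, given a complement $\overline{\mathcal L}$ of $\overline{\mathcal T}$, lift a basis of it to $\mathcal E$ and adjoin a complement of $\mathcal T\cap\mathcal O$ in $\mathcal O$. The resulting space has dimension $\nu(\mathcal E)$ and meets $\mathcal T$ trivially. Any complement $\mathcal L$ of $\mathcal T$ containing it has $F_i(\mathcal L)=f_i(\overline{\mathcal L})$.

We may thus assume that $\mathcal O=0$ and $\mathcal E=\Omega$. Then $\dim\mathcal L=d$ and $F_i=\ell(\mathcal W_i)-\ell(\mathcal V_i)+\ell(\mathcal U_i)$.

(II) *Necessity.* Clearly $s_i\ge F_i\ge0$. Since $\ell(\mathcal W_i)\ge d-\beta_i$, we have
$$
\xi_i\le\ell(\mathcal V_i)-\ell(\mathcal U_i)\le\min\{\alpha_i,d_i\}, \tag{2.3}
$$
which proves (2.1). Next, $\ell(\mathcal V_0)\le d_0$ and $\ell(\mathcal V_0)\le\alpha_i'+\ell(\mathcal U_i)$, so
$$
\ell(\mathcal V_0)\le z+\ell(\mathcal U_1)+\ell(\mathcal U_2). \tag{2.4}
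$$
By (2.3) and (2.4),
$$
d_3\ge\ell(\mathcal V_1)+\ell(\mathcal V_2)-\ell(\mathcal V_0)\ge\xi_1+\xi_2-z .
$$
The map $\mathcal L\cap\mathcal V_i\cap\mathcal W_j\to(\mathcal L\cap\mathcal W_j)/(\mathcal L\cap\mathcal V_j)$ has kernel $\mathcal L\cap\mathcal V_0$. Hence
$$
\ell(\mathcal V_i)-\beta_j'\le\ell(\mathcal V_i\cap\mathcal W_j)\le\ell(\mathcal V_0)+\ell(\mathcal W_j)-\ell(\mathcal V_j)\le z+\ell(\mathcal U_i)+s_j .
$$
Together with (2.3), this proves (2.2).

(III) *Sufficiency.* Put $u_i=\max\{0,\xi_i-z\}$ and $e=d-z-u_1-u_2$. Since $z\le d_0\le d_i\le d_3\le d$ and $z\le\alpha_i'\le\alpha_i$, conditions (2.1) and (2.2) give
$$
z+u_i\le\min\{\alpha_i,d_i\},\qquad z+u_1+u_2\le d_3,\qquad u_j\le\beta_i'+s_i. \tag{2.5}
$$
In particular $e\ge0$. We choose $d$ vectors in four groups:

- group 0 consists of $z$ vectors of $\mathcal V_0$;
- group $i$, for $i=1,2$, consists of $u_i$ vectors of $\mathcal V_i$;
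- group 3 consists of $e$ vectors of $\Omega$.

Put $\mu_i=\min\{u_j+e,\ \beta_i'+e,\ \beta_i\}$. We impose five requirements.

(a) All $d$ vectors are independent modulo $\mathcal T$.

(b$_i$) The vectors of groups 0 and $i$ are independent modulo $\mathcal U_i$.

(c$_i$) The first $\min\{u_j,\beta_i'\}$ vectors of group $j$, together with the first $\mu_i-\min\{u_j,\beta_i'\}$ vectors of group 3, are independent modulo $\mathcal W_i$.

By Lemma 1.3, (2.5) and the definitions of $z$ and $\mu_i$, each requirement can be met separately. Each is therefore implied by the nonvanishing of some minor, which is a nonzero multilinear polynomial in the vectors concerned. Every vector occurs in at most three requirements. Lemma 1.4, applied to the product of the five minors, shows that all five can be met together.

Let $\mathcal L$ be the span of such vectors. It is a complement of $\mathcal T$, and it satisfies $\ell(\mathcal V_i)-\ell(\mathcal U_i)\ge z+u_i$ and $\ell(\mathcal W_i)\le d-\mu_i$. Thus
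$$
F_i\le d-\mu_i-z-u_i=\max\{0,\ u_j-\beta_i',\ d-\beta_i-z-u_i\}\le s_i,
$$
by (2.1), (2.5) and $z+u_i\ge\xi_i$. $\square$

## 3 Rank minimization of $A+B_1X_1C_1+B_2X_2C_2+B_3X_3C_3$

Define
$$
M=\begin{bmatrix}A&0&B_1&0&B_3\\ 0&A&0&B_2&B_3\\ 0&C_1&0&0&0\\ C_2&0&0&0&0\\ C_3&-C_3&0&0&0\end{bmatrix}. \tag{3.1}
$$
A matrix of this shape already occurs in the solvability conditions for the three-term equation [13]. We also need two families of enlargements of $M$:

- $G_i$ is $M$ with two new block columns, equal to $\operatorname{diag}(B_i,B_i)$ in the first two block rows and zero elsewhere;
- $H_i$ is $M$ with two new block rows, equal to $\operatorname{diag}(C_i,C_i)$ in the first two block columns and zero elsewhere.

For $\{i,j,l\}=\{1,2,3\}$, put
$$
\kappa=\rho(123;\emptyset)+\rho(\emptyset;123),\qquad \delta_i=\rho(i;123)-\rho(i;jl),\qquad \varepsilon_i=\rho(123;i)-\rho(jl;i).
$$
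The seven expressions in the formula come from
$$
\tau_{ijl}=\kappa-\delta_i-\varepsilon_l-\rho(ij;jl), \tag{3.2}
$$
$$
\sigma=2\kappa+r(M)-\sum_{a=1}^3(\delta_a+\varepsilon_a)-\min_{1\le a\le3}\{r(G_a)-\varepsilon_a\}-\min_{1\le a\le3}\{r(H_a)-\delta_a\}. \tag{3.3}
$$

**Theorem 3.1.** *Let $\mathbb F\ne\mathbb F_2$. For arbitrary $A$, $B_i$ and $C_i$,*
$$
\min_{X_1,X_2,X_3}r\Big(A+\sum_{i=1}^3B_iX_iC_i\Big)=\max\Big\{\tau_{123},\ \tau_{132},\ \tau_{213},\ \tau_{231},\ \tau_{312},\ \tau_{321},\ \Big\lceil\frac\sigma2\Big\rceil\Big\}. \tag{3.4}
$$
*In particular, the minimum can be found by a fixed number of Gaussian eliminations, and it does not change when $\mathbb F$ is extended.*

**Proof.** Fix an integer $h$. We determine when the minimum is at most $h$. Throughout, $(i,j)$ runs over $(1,2)$ and $(2,1)$.

(I) *Passage to subspaces.* Let $\Omega=\mathbb F^{q_3}\oplus\mathbb F^{p_3}$ and $\mathcal T=0\oplus\mathbb F^{p_3}$. The complements of $\mathcal T$ are exactly the graphs $\mathcal L=\{(x,X_3x)\}$. For $I,J\subseteq\{1,2\}$, put
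$$
\mathcal S(I;J)=\{(C_3v,w): C_Jv=0,\ Av+B_3w\in\mathscr R(B_I)\}.
$$
Let $\rho'$ denote the function $\rho$ with $A$ replaced by $A+B_3X_3C_3$. Note that $\rho'(I;J3)=\rho(I;J3)$. Three applications of (1.2) give
$$
\begin{aligned}
\dim\mathcal S(I;J)&=p_3+\rho(I;J3)-\rho(I3;J),\\
\nu(\mathcal S(I;J))&=\rho(I3;J3)-\rho(I3;J),\\
\ell(\mathcal S(I;J))&=\rho(I;J3)-\rho'(I;J).
\end{aligned} \tag{3.5}
$$
Take the chains
$$
\mathcal O=\mathcal S(\emptyset;12),\quad \mathcal U_i=\mathcal S(i;12),\quad \mathcal V_i=\mathcal S(i;j),\quad \mathcal W_i=\mathcal S(12;j),\quad \mathcal E=\mathcal S(12;\emptyset).
$$
By Lemma 1.2 for $\rho'$, and by (3.5), the minimal rank over $X_1,X_2$ for a given $X_3$ is
$$
\max\{\tau_{123}+F_1(\mathcal L),\ \tau_{213}+F_2(\mathcal L)\}.
$$
So the minimum in (3.4) is at most $h$ if and only if (2.1) and (2.2) hold with
$$
s_i=h-\tau_{ij3}=h-\kappa+\delta_i+\varepsilon_3+\rho(12;j3).
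$$

(II) *The conditions (2.1).* From (3.5) we get $\nu(\mathcal O)=\delta_3$ and
$$
\begin{aligned}
d-\beta_i&=\varepsilon_3-\delta_3+\rho(12;j3)-\rho(123;j),\\
\alpha_i&=\rho(i3;12)-\rho(i3;j)-\delta_i,\\
d_i&=\rho(i3;j3)-\rho(i3;j)-\delta_3 .
\end{aligned}
$$
It follows that
$$
\xi_i=\kappa-\delta_i-\delta_3-\rho(123;j)-h, \tag{3.6}
$$
and hence $\xi_i-\alpha_i=\tau_{3ij}-h$ and $\xi_i-d_i=\tau_{i3j}-h$. Thus (2.1) says exactly that $h$ is at least each of the six numbers (3.2).

(III) *The conditions (2.2).* The intersection $\mathcal S(I;J)\cap\mathcal S(I';J')$ is the image, under $(v,v',y,y',w)\mapsto(C_3v,w)$, of the null space of
$$
N=\begin{bmatrix}A&0&B_I&0&B_3\\ 0&A&0&B_{I'}&B_3\\ 0&C_{J'}&0&0&0\\ C_J&0&0&0&0\\ C_3&-C_3&0&0&0\end{bmatrix}.
$$
By (1.2), its dimension is $p_3+\rho(I;J3)+\rho(I';J'3)-r(N)$. For the intersections $\mathcal V_1\cap\mathcal V_2$, $\mathcal U_i\cap\mathcal V_j$ and $\mathcal V_i\cap\mathcal W_j$, the rank of $N$ is $r(M)$, $r(H_i)$ and $r(G_i)$, respectively. Therefore
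$$
\begin{aligned}
\alpha_i'&=\dim\mathcal V_0-\dim(\mathcal U_i\cap\mathcal V_j)=r(H_i)-r(M)-\delta_i,\\
\beta_j'&=\dim\mathcal V_i-\dim(\mathcal V_i\cap\mathcal W_j)=r(G_i)-\rho(i3;j)-\rho(12;i3).
\end{aligned}
$$
Applying (1.2) to the map $C_3v$ on the null space of $M$ gives $\nu(\mathcal V_0)=r(H_3)-r(M)$. Consequently
$$
z=\min_{1\le a\le3}\{r(H_a)-\delta_a\}-r(M). \tag{3.7}
$$

The number $\nu(\mathcal V_3)$ is the dimension of the space of all $C_3v-C_3v'$ with
$$
C_2v=0,\quad Av\in\mathscr R(B_{13}),\quad C_1v'=0,\quad Av'\in\mathscr R(B_{23}).
$$
So (1.2) gives $d_3=r(G_3)-\rho(13;2)-\rho(23;1)-\delta_3$.

Put $\Delta=2\kappa-2h-\sum_a(\delta_a+\varepsilon_a)$. Substituting (3.6) and the values just found, we obtain
$$
\xi_i-\beta_j'-s_j=\Delta-\big(r(G_i)-\varepsilon_i\big),\qquad \xi_1+\xi_2-d_3=\Delta-\big(r(G_3)-\varepsilon_3\big).
$$
By (3.7), the three inequalities (2.2) together say that $2h\ge\sigma$. This proves (3.4). $\square$

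The field $\mathbb F_2$ has to be excluded. The matrix
$$
\begin{bmatrix}x_1&1&x_3\\ 1&x_2&1+x_3\end{bmatrix}
$$
has the form (1.1) with $k=3$. Its minimal rank is $2$ over $\mathbb F_2$ and $1$ over $\mathbb F_4$, whereas the right-hand side of (3.4) is the same over both fields.

## 4 Rank minimization with fixed ranks or more terms

Let $\mathrm{MR}(k,f)$ be the decision version of Problem 1.1. Its input consists of integer matrices $A,B_i,C_i$ and integers $t_1,\dots,t_f\ge 0$ and $0\le h\le m$. It asks whether some $X_1,\dots,X_k$ over $\mathbb F$ satisfy $r(X_i)=t_i$ for $i\le f$ and $r(\phi)\le h$.

We begin with the tractable cases. They rest on Gabriel's theorem [1, 5]. A quiver of type $D_4$, $D_5$ or $E_6$ has $12$, $20$ or $36$ indecomposable representations, respectively, up to isomorphism. In characteristic zero these are all defined over $\mathbb Q$.

**Theorem 4.1.** *Let $\mathbb F$ have characteristic zero. If $k\le3$ and $f\le2$, then $\mathrm{MR}(k,f)$ has a randomized polynomial-time algorithm with one-sided error. When it answers yes, the algorithm produces a rational solution.*

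**Proof.** Adding empty terms, assume $k=3$. Take the quiver with arrows $i\to0$ for $i=1,2,3$ and $i'\to i$ for $i\le f$. It has type $D_4$, $D_5$ or $E_6$. Assign the dimensions $m-h$, $p_i$ and $t_i$ to the vertices $0$, $i$ and $i'$, and let $N$ be the sum of all these dimensions.

A representation consists of matrices $E_i\in\mathbb F^{(m-h)\times p_i}$ for $i\le3$ and $Y_i\in\mathbb F^{p_i\times t_i}$ for $i\le f$. Put $Y_i=I_{p_i}$ for $i>f$. By forming direct sums of indecomposables, we can list rational representatives of all isomorphism classes. There are at most $(N+1)^{36}$ of them. Keep those in which every $Y_i$ has full column rank.

For each of these, consider the homogeneous linear system
$$
KB_i=E_iV_i\quad(i=1,2,3),\qquad KA+\sum_{i=1}^3E_iY_iZ_iC_i=0 \tag{4.1}
$$
in unknown matrices $K$, $V_i$ and $Z_i$. Call a solution *good* if the $V_i$ are nonsingular and $K,Z_1,\dots,Z_f$ have full row rank. A good solution gives matrices $X_i=V_i^{-1}Y_iZ_i$ with the prescribed ranks and with $K\phi=0$, so that $r(\phi)\le h$.

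Conversely, suppose the $X_i$ solve the problem. Choose $K^0$ with $m-h$ independent rows and $K^0\phi=0$. Write $X_i=Y_i^0Z_i^0$, using a full rank factorization for $i\le f$ and $Y_i^0=I$ for $i>f$. The representation $(K^0B_i,Y_i^0)$ is isomorphic to some listed $(E_i,Y_i)$. Thus
$$
RK^0B_i=E_iV_i,\qquad V_iY_i^0=Y_iR_i
$$
for nonsingular $R,V_i,R_i$, where $R_i=V_i$ for $i>f$. Then $(RK^0,V_i,R_iZ_i^0)$ is a good solution of (4.1).

The solution space of (4.1) has a rational basis, computable in polynomial time. If a good solution exists, some product of maximal minors of $K$, the $V_i$ and $Z_1,\dots,Z_f$ is a nonzero polynomial of degree at most $N$ on this space. By the Schwartz–Zippel lemma [11], a random combination of the basis with coefficients in $\{0,\dots,2N\}$ is then good with probability at least $1/2$. We run this test for each listed representation. $\square$

The negative results come from one auxiliary problem. A *system* $\Sigma=(S,T,P,Q)$ consists of matrices $S,T\in\mathbb F^{N\times D}$, a matrix $P\in\mathbb F^{L\times N}$ of rank $L$, and a matrix $Q\in\mathbb F^{g\times D}$. Call $\Sigma$ *feasible* if there is a $g$-dimensional subspace $\mathcal K\subseteq\mathbb F^D$ such that $Q$ is injective on $\mathcal K$ and $P$ is injective on $S\mathcal K+T\mathcal K$.

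To $\Sigma$ we attach two functions of the form (1.1):
$$
\phi_4=\begin{bmatrix}I+X_1Q&0\\ 0&I+X_2Q\\ I+X_3Q&I+X_3Q\\ S+X_4PS&T+X_4PT\end{bmatrix},\qquad
\phi_3=\begin{bmatrix}A_1+X_1C_1\\ A_2+X_2C_2\\ A_3+X_3C_3\end{bmatrix}.
$$
The matrices in $\phi_3$ act on vectors $v=(x,y,z,w_1,w_2,w_3)$, with $w_1\in\mathbb F^N$ and the other components in $\mathbb F^D$, by
$$
\begin{aligned}
A_1v&=(x+y+z,\ w_1), & C_1v&=\big(Q(x+y+z),\ P(Sx+Tz),\ w_1+Sx+Tz\big),\\
A_2v&=(x,\ w_2), & C_2v&=(Qx,\ Qy,\ w_2+y),\\
A_3v&=(z,\ w_3), & C_3v&=(Qz,\ Qy,\ w_3+y).
\end{aligned}
$$

**Lemma 4.2.**

(a) *$\Sigma$ is feasible if and only if $r(\phi_4)\le2(D-g)$ for some $X_1,\dots,X_4$. These matrices can then be chosen with ranks $g,g,g,L$.*

(b) *$\Sigma$ is feasible if and only if $r(\phi_3)\le3(D-g)$ for some $X_1,X_2,X_3$ of ranks $g+N$, $g+D$, $g+D$.*

**Proof.** (a) Suppose $\mathcal K$ shows that $\Sigma$ is feasible. Extend $S\mathcal K+T\mathcal K$ to a complement $\mathcal L$ of $\ker P$. Take $X_1=X_2=X_3=-(Q|_{\mathcal K})^{-1}$ and $X_4=-(P|_{\mathcal L})^{-1}$. These have the stated ranks, and $\phi_4$ vanishes on $\mathcal K\oplus\mathcal K$.

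Conversely, suppose $\dim\ker\phi_4\ge2g$. The map $Q$ is injective on $\mathcal K_i=\ker(I+X_iQ)$, so $\dim\mathcal K_i\le g$. Hence $\ker\phi_4=\mathcal K_1\oplus\mathcal K_2$, and both summands have dimension $g$. The third block row forces $\mathcal K_1=\mathcal K_2=\mathcal K_3$. The fourth shows that $P$ is injective on $S\mathcal K_1+T\mathcal K_1$.

(b) Let $\mathcal W=\mathcal W_1\oplus\mathcal W_2\oplus\mathcal W_3$ be the space of the components $w_i$. The prescribed ranks are $t_i=g+\dim\mathcal W_i$, and the rank inequality means that $\dim\ker\phi_3\ge3g+\dim\mathcal W$.

Suppose $\Sigma$ is feasible, and put $\mathcal N=\mathcal K^3\oplus\mathcal W$. For $v\in\mathcal N$, the equation $C_iv=0$ implies $A_iv=0$. So we may define $X_i$ on $C_i\mathcal N$ by $C_iv\mapsto-A_iv$, and extend it by zero. Then $r(X_i)=\dim A_i\mathcal N=t_i$, and $\phi_3$ vanishes on $\mathcal N$.

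Conversely, suppose the inequality holds, and put $\mathcal N=\ker\phi_3$. Let $\overline{\mathcal N}$ be its projection to the components $(x,y,z)$. Let $c$ be the codimension of $\mathcal N\cap\mathcal W$ in $\mathcal W$, and let $c_i$ be the codimension in $\mathcal W_i$ of the projection of $\mathcal N\cap\mathcal W$. Then
$$
\dim\overline{\mathcal N}\ge3g+c,\qquad c\ge c_1+c_2+c_3. \tag{4.2}
$$
For a linear map $\lambda$ of $(x,y,z)$, write $[\lambda]=\dim\lambda(\overline{\mathcal N})$. The image of $\mathcal N$ under $(\lambda,w_i)$ has dimension at least $[\lambda]+\dim\mathcal W_i-c_i$. On $\mathcal N$ we have $A_i=-X_iC_i$, so $\dim A_i\mathcal N\le t_i$. This gives
$$
[x+y+z]\le g+c_1,\qquad[x]\le g+c_2,\qquad[z]\le g+c_3 .
$$
For $v\in\mathcal N$, the vector $C_2v\in\mathbb F^{2g+D}$ determines $A_2v$, and hence determines $(x,y,w_2)$. Likewise $C_3v$ determines $(y,z,w_3)$. Thus
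$$
[x,y]\le2g+c_2,\qquad[y,z]\le2g+c_3 .
$$

Now $\dim\overline{\mathcal N}$ is at most each of $[x,y]+[z]$, $[x,y]+[x+y+z]$ and $[y,z]+[x+y+z]$. So $c$ is at most the sum of any two of the $c_i$. By (4.2), $c$ and all the $c_i$ are zero. Therefore
$$
\mathcal N=\overline{\mathcal N}\oplus\mathcal W,\qquad \dim\overline{\mathcal N}=3g=[x,y]+[z]=[x]+[y,z].
$$
It follows that $\overline{\mathcal N}$ is the direct sum of its three projections, each of dimension $g$. Since $[x+y+z]\le g$, these are one and the same subspace $\mathcal K$.

If $y\in\mathcal K$ and $Qy=0$, then $v=(0,y,0,0,-y,0)$ lies in $\mathcal N$ and has $C_2v=0$. So $A_2v=0$, that is, $y=0$. If $x,z\in\mathcal K$ and $P(Sx+Tz)=0$, then $v=(x,-x-z,z,-Sx-Tz,0,0)$ lies in $\mathcal N$ and has $C_1v=0$. So $Sx+Tz=0$. Hence $\Sigma$ is feasible. $\square$

We now build systems from combinatorial data. Take a set of $L$ *letters*, of which $s$ are declared *terminal*. Take also a finite set $\Gamma$ of triples $\gamma=(e,a,b)$, where $e$ is a letter and $a,b\ge0$ are integers, such that every letter occurs. Define a system as follows.

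- The space $\mathbb F^N$ has the basis $\omega_{\gamma,i}$, for $\gamma=(e,a,b)\in\Gamma$ and $0\le i\le a+b$. The subspace $\mathbb F^D$ is spanned by those with $i<a+b$.
- $S$ is the inclusion, and $T\omega_{\gamma,i}=\omega_{\gamma,i+1}$.
- $P\omega_{\gamma,i}$ is the unit vector of the letter $e$ if $i=a$, and is zero otherwise.
- $Q$ is $PS$ with the rows of the terminal letters deleted, so $g=L-s$.

An *arrangement in $s'$ rows* consists of integers $l_1,\dots,l_{s'}\ge0$ and a bijection $(j,b)\mapsto e(j,b)$ from the pairs with $1\le j\le s'$ and $0\le b\le l_j$ to the letters.

**Lemma 4.3.**

(a) *If this system is feasible, there is an arrangement in at most $s$ rows such that, for each $(j,b)$, some $(e(j,b),a',b')\in\Gamma$ has $a'\ge l_j-b$ and $b'\ge b$.*

(b) *The system is feasible if there is an arrangement in $s$ rows such that every $e(j,0)$ is terminal and every $(e(j,b),l_j-b,b)$ lies in $\Gamma$.*

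**Proof.** (a) For $\mathcal L\subseteq\mathbb F^N$, put $\mathcal L'=\{y\in\mathcal L\cap\mathbb F^D:Ty\in\mathcal L\}$. Then $\mathcal L$ has a basis made of $\dim\mathcal L-\dim\mathcal L'$ chains $y,Ty,\dots,T^ly$. This is a special case of Kronecker's canonical form, and we recall the induction.

If $\mathcal L\ne0$, then $\mathcal L'\ne\mathcal L$, because no nonzero vector can be shifted indefinitely. By induction, $\mathcal L'$ has a basis of $\dim\mathcal L'-\dim\mathcal L''$ chains. Prolong each by one vector. We obtain $2\dim\mathcal L'-\dim\mathcal L''$ vectors spanning $\mathcal L'+T\mathcal L'$. They are independent, because $T$ is injective and $\mathcal L'\cap T\mathcal L'=T\mathcal L''$. Completing them to a basis of $\mathcal L$ by one-vector chains gives the stated number of chains.

Now let $\mathcal L$ be a complement of $\ker P$ containing $S\mathcal K+T\mathcal K$. Then $\mathcal L'\supseteq\mathcal K$, so $\mathcal L$ has a basis of at most $s$ chains $y_{j,0},\dots,y_{j,l_j}$. Their images under $P$ form a nonsingular matrix. A nonzero term of its determinant gives an arrangement in which $Py_{j,l_j-b}$ has a nonzero coordinate at $e(j,b)$. So $y_{j,l_j-b}$ involves $\omega_{\gamma,a'}$ for some $\gamma=(e(j,b),a',b')\in\Gamma$. This vector arises by $l_j-b$ shifts and admits $b$ further shifts. Hence $a'\ge l_j-b$ and $b'\ge b$.

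(b) Put $\gamma(j,b)=(e(j,b),l_j-b,b)$ and $y_{j,a}=\sum_{b=0}^{l_j}\omega_{\gamma(j,b),a}$. Then $Ty_{j,a}=y_{j,a+1}$ for $a<l_j$, and $Py_{j,a}$ is the unit vector of $e(j,l_j-a)$. Take $\mathcal K$ to be the span of the $y_{j,a}$ with $a<l_j$. $\square$

**Theorem 4.4.** *Over every field, $\mathrm{MR}(k,f)$ is NP-hard if $k\ge4$ or $k=f=3$. This holds even when all entries of the given matrices are $0$ or $1$.*

**Proof.** By Lemma 4.2, with empty terms added when $k>4$, it suffices to reduce an NP-complete problem to the feasibility of the systems just constructed.

We use three-dimensional matching [8]. An instance is a set $\Theta\subseteq\{0,\dots,s-1\}^3$. A *point* is a pair consisting of a position and a value. We number the points $c=1,\dots,3s$. The question is whether at most $s$ triples of $\Theta$ cover all points. Such a cover has exactly $s$ triples and covers each point once.

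Give the triple $(i,j,l)$ the code $i+sj+s^2l\in[0,s^3)$. The codes in such a cover sum to $U=s(s^3-1)/2$. Put $l_*=3s^4$. Let $\chi_c(l)=1$ if $l-l_*$ is the code of a triple of $\Theta$ covering $c$, and let $\chi_c(l)=0$ otherwise. Define
$$
\psi_c(l)=cs^3+l_*-l+\chi_c(l),\qquad L_c=cs^4-U+1,\qquad L=s(l_*+1)+U .
$$
Each $\psi_c$ is nonincreasing on the integers, and is positive for $l<l_*+s^3$.

The letters are $1,\dots,L$, and the first $s$ are terminal. Let $\Gamma$ consist of all $(e,a,b)$ such that
$$
a+b<l_*+s^3,\qquad b<\psi_c(a+b)\ \text{ for every $c$ with } e\le L_c .
$$
Every $(e,0,0)$ lies in $\Gamma$, and the system can be constructed in polynomial time.

Suppose a cover exists. Let $l_1-l_*,\dots,l_s-l_*$ be its codes. Then $\sum_j(l_j+1)=L$ and
$$
1\le\psi_1(l_j)\le\cdots\le\psi_{3s}(l_j)\le l_j+1,\qquad\sum_j\psi_c(l_j)=L_c .
$$
So the pairs $(j,b)$ can be numbered $1,\dots,L$ in such a way that those with $b=0$ come first and, for each $c$, those with $b<\psi_c(l_j)$ receive the numbers $1,\dots,L_c$. The system is feasible by Lemma 4.3(b).

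Conversely, take an arrangement in $s'\le s$ rows from Lemma 4.3(a). Every $l_j$ is less than $l_*+s^3$. If $e(j,b)\le L_c$, then $b\le b'<\psi_c(a'+b')\le\psi_c(l_j)$. Counting these pairs and using $\sum_j l_j=L-s'$, we get
$$
L_c\le\sum_j\psi_c(l_j)=s'(cs^3+l_*+1)-L+\sum_j\chi_c(l_j)\le L_c-1+\sum_j\chi_c(l_j).
$$
So every point is covered by a triple of $\Theta$ whose code is one of the at most $s$ numbers $l_j-l_*$. $\square$

We can also rule out closed formulas directly. The *direct sum* of two data sets $(A;B_i;C_i)$ is formed by taking block diagonal sums of corresponding matrices. An *additive invariant* is an integer-valued function of data sets that is additive under direct sums and is bounded in absolute value by a constant times $m+n+\sum_i(p_i+q_i)$.

The dimensions of the given matrices are additive invariants, and so are all the ranks used in (3.2) and (3.3). More generally, so is the rank of any block matrix of fixed pattern whose blocks are fixed linear combinations of products of the given matrices and their transposes. Over $\mathbb C$ one may also allow conjugate transposes and Moore–Penrose inverses.

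**Theorem 4.5.** *Let $\mathbb F$ be any field, and let $k\ge4$ or $k=f=3$. For every finite list of additive invariants there are two instances of Problem 1.1, with the same $t_1,\dots,t_f$, on which all these invariants agree but whose minimal ranks differ.*

**Proof.** Fix a large integer $l$. For each nonempty $J\subseteq\{1,\dots,l\}$, let $\Sigma_J$ be the system with a single nonterminal letter $*$ and the triples $(*,l-b,b)$ for $b\in J$. For $1\le c\le l$, let $\Sigma^c$ be the system with letters $\{0,\dots,l\}\setminus\{c\}$, terminal letter $0$, and one triple $(b,l-b,b)$ for each letter $b$.

The direct sum $\Sigma_J\oplus\Sigma^c$ has $l+1$ letters, exactly one of them terminal. Every triple $(e,a,b)$ in it has $a+b=l$. By Lemma 4.3, it is feasible if and only if $c\in J$.

Attach data sets to systems by means of $\phi_4$ if $k\ge4$, and of $\phi_3$ if $k=3$. The $2^l-1$ data sets attached to the $\Sigma_J$ have dimensions $O(l^2)$. The given list of invariants therefore takes only polynomially many values on them. For large $l$, there are $J\ne J'$ with $|J|=|J'|$ on which all the invariants agree.

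Choose $c\in J\setminus J'$, and add the data set of $\Sigma^c$ to both. The invariants still agree, by additivity. Up to permutations of coordinates, the two sums are the data sets of $\Sigma_J\oplus\Sigma^c$ and $\Sigma_{J'}\oplus\Sigma^c$. These systems have the same $N,D,L,g$, and only the first is feasible. By Lemma 4.2, the minimal ranks differ. $\square$

## 5 Completing a partially specified matrix with minimal rank

Taking the $B_i$ and $C_i$ to be submatrices of identity matrices, Theorem 3.1 gives the minimal rank of every partial matrix whose unknown entries form a union of three rectangles. The rectangles may overlap, and no genericity is assumed.

To illustrate the terms of (3.4), consider
$$
\phi=\begin{bmatrix}X_1&A_{12}&A_{13}\\ A_{21}&X_2&A_{23}\\ A_{31}&A_{32}&X_3\end{bmatrix},\qquad
\widetilde A=\begin{bmatrix}0&A_{12}&A_{13}\\ A_{21}&0&A_{23}\\ A_{31}&-A_{32}&0\end{bmatrix}.
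$$
Let $\gamma_i$ and $\eta_i$ be the ranks of the $i$th block column and block row of $\widetilde A$. Let $\widetilde A_{(i)}$ and $\widetilde A^{(i)}$ be obtained by deleting that block column and that block row, respectively. Eliminating identity blocks gives $\kappa=m+n$, $\delta_i=q_i-\gamma_i$, $\varepsilon_i=p_i-\eta_i$, and
$$
r(M)=\kappa+r(\widetilde A),\qquad r(H_i)=\kappa+q_i+r(\widetilde A_{(i)}),\qquad r(G_i)=\kappa+p_i+r(\widetilde A^{(i)}).
$$
Thus $\tau_{ijl}=\gamma_i+\eta_l-r(A_{li})$ and
$$
\sigma=r(\widetilde A)+\max_i\Big\{\sum_{a\ne i}\gamma_a-r(\widetilde A_{(i)})\Big\}+\max_i\Big\{\sum_{a\ne i}\eta_a-r(\widetilde A^{(i)})\Big\}.
$$

Here the $\tau_{ijl}$ are the lower bounds supplied by triangular subpatterns [16]. They are known not to suffice for this pattern [3], and $\lceil\sigma/2\rceil$ is the one further bound needed. If all six given blocks are nonsingular, the minimum reduces to $\lceil r(\widetilde A)/2\rceil$. This is the case covered by [4, 6].

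## 6 Concluding remarks

The boundary in Section 4 has a simple description. Draw a star with one arm for each term of (1.1), of length two if the rank of its variable is fixed and of length one otherwise. Theorem 4.1 applies exactly when this graph is a Dynkin diagram. The functions $\phi_4$ and $\phi_3$ correspond to the two minimal non-Dynkin stars of this kind, $\widetilde D_4$ and $\widetilde E_6$.

It matters that the variables are independent. The proof of Lemma 4.3(a) does not use $Q$. So the reduction in Theorem 4.4 also applies to the inequality
$$
r\begin{bmatrix}S+XPS\\ T+XPT\end{bmatrix}\le D-g .
$$
Minimizing $r(A+BXC+B'XC')$ over a single matrix $X$ is therefore already NP-hard.

Two questions are not answered here. For three terms with one or two fixed ranks we have obtained an algorithm, but no closed formula. Over $\mathbb F_2$, the right-hand side of (3.4) equals the minimal rank over every proper extension field, but in general it is only a lower bound over $\mathbb F_2$ itself.

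## References

[1] I.N. Bernstein, I.M. Gelfand and V.A. Ponomarev, Coxeter functors and Gabriel's theorem. Russian Math. Surveys 28 (1973), no. 2, 17–32.

[2] J.F. Buss, G.S. Frandsen and J.O. Shallit, The computational complexity of some problems of linear algebra. J. Comput. System Sci. 58 (1999), 572–596.

[3] N. Cohen, C.R. Johnson, L. Rodman and H.J. Woerdeman, Ranks of completions of partial matrices. Oper. Theory Adv. Appl. 40 (1989), 165–185.

[4] N. Cohen and E. Pereira, The cyclic rank completion problem with regular blocks. Linear Multilinear Algebra 66 (2018).

[5] P. Gabriel, Unzerlegbare Darstellungen I. Manuscripta Math. 6 (1972), 71–103.

[6] B. Grossmann and H.J. Woerdeman, Fractional minimal rank. Linear Multilinear Algebra 69 (2021), no. 1.

[7] Z.-H. He and Q.-W. Wang, A simultaneous decomposition of seven matrices over real quaternion algebra and its applications. arXiv:1409.1453.

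[8] R.M. Karp, Reducibility among combinatorial problems. In: Complexity of Computer Computations, Plenum, 1972, 85–103.

[9] R. Peeters, Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica 16 (1996), 417–431.

[10] R. Rado, A theorem on independence relations. Quart. J. Math. Oxford 13 (1942), 83–89.

[11] J.T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities. J. ACM 27 (1980), 701–717.

[12] Y. Tian, Rank equalities related to generalized inverses of matrices and their applications. arXiv:math/0003224.

[13] Y. Tian, The solvability of two linear matrix equations. Linear Multilinear Algebra 48 (2000), 123–147.

[14] Y. Tian, Analytical formulas for calculating the extremal ranks of the matrix-valued function $A+BXC$ when the rank of $X$ is fixed. arXiv:1301.3675.

[15] Y. Tian and S. Cheng, The maximal and minimal ranks of $A-BXC$ with applications. New York J. Math. 9 (2003), 345–362.

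[16] H.J. Woerdeman, Minimal rank completions for block matrices. Linear Algebra Appl. 121 (1989), 105–122.
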